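# Additive observers under compromised measurements: Sharp limits, local attack detection, and vehicle platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many resilient observers saturate each sensor's innovation and combine the results linearly. We determine how far this approach can be improved for linear systems with bounded noise, when $b<M/2$ of $M$ sensors are attacked. Each innovation record may be processed by an arbitrary nonlinear rule with memory, provided that the outputs are added. For these *additive* observers we prove: 1) The worst-case error is at least the optimal attack-free prediction error, averaged over a geometric delay of mean $b/(M-2b)$. For identical sensors with full-dimensional noise, this is the exact infimum. 2) Under full-dimensional process noise, bounded error is achievable if and only if some unrestricted observer achieves it and $b<M/(1+\rho(A))$, where $\rho(A)$ is the spectral radius of the system matrix. 3) Fault-free tests on single innovation records do not weaken these limits, and comparisons among a few consecutive sensors barely raise the tolerated fraction. For interior vehicles in the platoon of He, Hashemi and Johansson, with communication range between $b$ and $2b$, we find the best additive error within an absolute factor, for every sampling period. Rules that compare all sensors, such as the median, are outside the class.

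## 1 Introduction

### Motivations and related work

Saturating the measurement innovation is an inexpensive defence against sensor attacks. It is used in distributed estimation and filtering [2,3,6], in observers that reject outliers [4], and in Byzantine-robust learning [5].

He, Hashemi and Johansson [1] apply it to a platoon in which each interior vehicle has $2L+1$ measurements of its state, up to $b\le L$ of them attacked. Their guarantee deteriorates as $b$ approaches $L$. For $b=L$, the conditions of [1, Theorem 2] force the sampling period below $2/(2L-1)$. If no sensor has been identified, the resulting bound exceeds $2L^2\mu$, where $\mu$ bounds the sensor noise. The guarantees in [3] also restrict the norm of the system matrix. We ask which of these losses can be removed by better gains, thresholds, saturation shapes or innovation tests.

The usual impossibility results apply to all estimators and do not answer this question. Attacks on half of the sensors cannot be corrected [7]. Resilient estimators under redundancy conditions are given in [8] for bounded noise and in [9] for Gaussian noise. When every sensor measures the state, a median tolerates any attacked minority, whatever the dynamics; see [10] for distributed medians. The closest result we know on a restricted class is [11], which gives resilience conditions for static estimators that minimize a separable convex cost. We are not aware of an earlier lower bound for recursive observers with arbitrary processing of the individual innovations.

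Our proof links many executions, in the spirit of the chain arguments for Byzantine agreement [12,13]. Here, however, neighbouring executions need not be indistinguishable. Instead, their estimates cancel in an alternating sum. We also use two standard tools, the worst-case error radius of set-membership estimation [14] and Minkowski recursions for error sets [15].

### Contributions

The results concern deterministic additive observers, defined in Section 3. The class contains the interior-vehicle observer of [1] with empty detection sets, under both of its threshold designs.

i) We prove that a replay attack costs every additive observer as much as a geometric measurement delay (Theorem 1). The bound is exact for identical sensors with full-dimensional noise (Theorem 2), and for noise-free state measurements (Proposition 1).

ii) For arbitrary sensors and full-dimensional process noise, we show that additivity imposes exactly one extra condition for bounded error, namely $b<M/(1+\rho(A))$ (Theorem 3).

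iii) We extend the lower bound to architectures that reconfigure after a fault-free innovation alarm (Corollary 1). A weaker form holds for rules that compare consecutive sensors (Theorem 4).

iv) For an interior vehicle of the platoon with $b\le L\le2b$, we determine the best asymptotic error within a factor 24 (Theorem 5). The restriction on the sampling period can be removed, and $L^2\mu$ can be reduced to order $L\mu$. At $b=L$, a process-noise term quadratic in $L$ is unavoidable in the class.

### Outline

Section 2 states the problem. Section 3 defines the architecture and gives the lower bound, and Section 4 gives matching observers. Section 5 treats detection, Section 6 treats the platoon, and Section 7 concludes. Longer proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean norm or its induced norm. We write $z_+=\max\{z,0\}$ and $\operatorname{sat}_\beta(z)=\max\{-\beta,\min\{z,\beta\}\}$. Sums of sets are Minkowski sums, and $\Pi_{\mathcal B}$ is the Euclidean projection onto a compact convex set $\mathcal B$. The first standard basis vector is $\mathbf e_1$.

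## 2 Problem Formulation

### 2.1 Motivating example

In [1], each of $N$ vehicles has state $x_i=(s_i,v_i)^{\sf T}$ and system matrix

$$A=\begin{pmatrix}1&T\\0&1\end{pmatrix},\qquad T>0. \tag{1}$$

Its initial estimation error and process noise have norms at most $q$ and $\epsilon$. Every vehicle has an absolute sensor that may be attacked. Secure relative sensors link consecutive vehicles. Each sensor noise has norm at most $\mu$.

An interior vehicle, $L<i\le N-L$, combines the absolute measurement of vehicle $j$ with the relative measurements between $j$ and $i$. It obtains $M=2L+1$ measurements

$$y_{i|j}(t)=x_i(t)+a_j(t)+n_{i|j}(t),\qquad |j-i|\le L. \tag{2}$$

Here $a_j$ is the attack signal. The noise $n_{i|j}$ is that of absolute sensor $j$ plus a signed sum of the $|j-i|$ intermediate relative noises. Hence $\|n_{i|j}\|\le\bar\mu:=(L+1)\mu$.

### 2.2 System model

More generally, consider

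$$x(t+1)=Ax(t)+d(t),\qquad y_j(t)=C_jx(t)+n_j(t)+a_j(t),\quad j=1,\dots,M. \tag{3}$$

Let $C$ and $n(t)$ stack the $C_j$ and the $n_j(t)$. The response to known inputs and to the initial estimate is subtracted from states, measurements and estimates.

**Assumption 1.** We have $x(0)\in\mathcal X$, $d(t)\in\mathcal W$ and $n(t)\in\mathcal N$. These sets are known, compact, convex and symmetric about the origin.

### 2.3 Attack model

**Assumption 2.** The signals $a_j$ vanish outside an unknown, time-invariant set of at most $b$ sensors, and are otherwise arbitrary. The integer $b$ is known, and $1\le b<M/2$.

Throughout, put

$$\gamma=\frac b{M-b},\qquad \Gamma=\frac\gamma{1-\gamma}=\frac b{M-2b}.$$

### 2.4 Problem

An *execution* is a choice of initial state, noises and attack satisfying Assumptions 1–2. An *observer* maps the measurements up to time $t$ to an estimate $\hat x(t)$, with error $e(t)=x(t)-\hat x(t)$. It has *bounded error* if $\|e(t)\|$ is bounded uniformly over times and executions. Its *asymptotic error* is

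$$\alpha=\sup_{\text{executions}}\ \limsup_{t\to\infty}\|e(t)\|.$$

**Problem.** What are the smallest real-time and asymptotic errors attainable by processing the innovations of different sensors separately and adding the results?

## 3 Additive Observer Architecture

### 3.1 Observer structure

**Definition 1.** An observer is *additive* if

$$\eta_j(t)=y_j(t)-r_j(t),\qquad \hat x(t)=\sum_{j=1}^M\Psi_{j,t}\big(\eta_j(0),\dots,\eta_j(t)\big). \tag{4}$$

Each reference $r_j(t)$ is an arbitrary function of the measurements of all sensors before time $t$. The maps $\Psi_{j,t}$ are arbitrary.

For example, take $r_j(t)=C_jA\hat x(t-1)$ and

$$\hat x(t)=A\hat x(t-1)+\sum_{j=1}^M\psi_{j,t}\big(\eta_j(0),\dots,\eta_j(t)\big).$$

This is additive, with $\Psi_{j,t}=\sum_{s\le t}A^{t-s}\psi_{j,s}$. The rules $\psi_{j,t}$ may saturate, take signs, gate, adapt a threshold to the sensor's own record, or exclude the sensor permanently. The observer of [1] for (2) has this form when its detection sets are empty, because both of its thresholds are then independent of the data.

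Additivity is also preserved by any preset linear time-varying filter placed after these rules. This covers any number of linear consensus rounds between nodes that saturate their own innovations.

### 3.2 Lower bound

Call $\xi$ a *trajectory* if $\xi(0)\in\mathcal X$ and $\xi(s+1)-A\xi(s)\in\mathcal W$ for all $s$. Fix a vector $h$. For integers $t,k\ge0$, define

$$\omega_t(k)=\max\big\{h^{\sf T}\xi(t):\ \xi\text{ is a trajectory},\ C\xi(s)\in\mathcal N\text{ for }0\le s\le t-k\big\}.$$

This is the optimal worst-case error in estimating $h^{\sf T}x(t)$ from attack-free measurements delayed by $k$ steps [14]. It is constant for $k\ge t+1$. Its average over a geometric delay of mean $\Gamma$ is

$$\Omega_t=(1-\gamma)\sum_{k\ge0}\gamma^k\omega_t(k). \tag{5}$$

Write $\omega^0_t$ and $\Omega_t^0$ for these quantities with $\mathcal X$ replaced by $\{0\}$.

**Theorem 1.** Under Assumptions 1–2, every additive observer satisfies, for every $h$:

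i) $\displaystyle\sup_{\text{executions}}|h^{\sf T}e(t)|\ge\Omega_t$ for every $t\ge0$;

ii) $\displaystyle\sup_{\text{executions}}\limsup_{t\to\infty}|h^{\sf T}e(t)|\ge\sup_{t\ge0}\Omega^0_t$.

*Proof.* See Appendix A.

Suppose that $\mathcal W$ contains the ball of radius $\epsilon$. Trajectories that stay at zero until time $(t-k)_+$ give $\omega^0_t(k)\ge\epsilon\sum_{s<\min\{k,t\}}\|h^{\sf T}A^s\|$. Part ii) therefore yields

$$\alpha\ge\epsilon\max_{\|h\|=1}\sum_{k\ge0}\gamma^{k+1}\|h^{\sf T}A^k\|. \tag{6}$$

The row norms of $A^k$ sum to at least $\rho(A)^k$. So for $\epsilon>0$, the right-hand side of (6) is infinite whenever $\gamma\rho(A)\ge1$.

**Remark 1.** The weights in (5) are the distribution of the age of the last received packet when packets are lost independently with probability $\gamma$. The threshold $\gamma\rho(A)=1$ thus resembles the critical loss rate of [16], although our model contains no randomness.

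## 4 Observer Design

### 4.1 Saturation for state measurements

Suppose that $C_j=I$ and $n_j(t)\in\mathcal V$, where $\mathcal V$ is compact, convex and symmetric. Starting from $\bar x(0)=0$ and $\mathcal P_0=\mathcal X$, let

$$\begin{aligned}
\hat x(t)&=\bar x(t)+\frac1{M-b}\sum_{j=1}^M\Pi_{\mathcal P_t+\mathcal V}\big(y_j(t)-\bar x(t)\big),&\bar x(t+1)&=A\hat x(t),\\
\mathcal E_t&=\mathcal V+\gamma(\mathcal P_t+\mathcal V),&\mathcal P_{t+1}&=A\mathcal E_t+\mathcal W.
\end{aligned} \tag{7}$$

**Proposition 1.** In this setting, observer (7) satisfies $e(t)\in\mathcal E_t$, and it has bounded error if $\gamma\rho(A)<1$. If $\mathcal V=\{0\}$, it attains the bound of Theorem 1 i) for all $h$ and $t$ simultaneously.

*Proof.* Assume inductively that $x(t)-\bar x(t)\in\mathcal P_t$. The projection leaves attack-free innovations unchanged, and the average of $M-b$ of them lies in $x(t)-\bar x(t)+\mathcal V$. The other $b$ terms contribute an element of $\gamma(\mathcal P_t+\mathcal V)$. Hence $e(t)\in\mathcal E_t$, and the induction continues.

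Boundedness follows from $\mathcal E_{t+1}=\gamma A\mathcal E_t+\gamma\mathcal W+(1+\gamma)\mathcal V$. For $\mathcal V=\{0\}$,

$$\mathcal E_t=\gamma^{t+1}A^t\mathcal X+\sum_{s<t}\gamma^{s+1}A^s\mathcal W.$$

In that case $\omega_t(k)$ is the support function, at $h$, of $\sum_{s<k}A^s\mathcal W$ if $k\le t$, and of $A^t\mathcal X+\sum_{s<t}A^s\mathcal W$ otherwise. So $\Omega_t$ is the support function of $\mathcal E_t$. ∎

### 4.2 Optimal error with measurement noise

With noise, the right threshold is the prediction error bound *minus* the noise bound. For scalars $\eta_1,\dots,\eta_M$, define

$$U_{P,\nu}(\eta)=\frac1{M-b}\sum_{j=1}^M\operatorname{sat}_{(P-\nu)_+}(\eta_j).$$

**Lemma 1.** If $|z|\le P$, and $|\eta_j-z|\le\nu$ for at least $M-b$ indices, then

$$|z-U_{P,\nu}(\eta)|\le\gamma P+(1-\gamma)\nu.$$

*Proof.* If $P\le\nu$, then $U_{P,\nu}=0$ and the claim holds. Otherwise put $\beta=P-\nu$. For each of $M-b$ accurate indices, $\operatorname{sat}_\beta(\eta_j)\ge\min\{\beta,\eta_j\}\ge z-\nu$, and symmetrically $\operatorname{sat}_\beta(\eta_j)\le z+\nu$. The remaining terms contribute at most $\gamma\beta$ in modulus. The error is thus at most $\nu+\gamma(P-\nu)$. ∎

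**Theorem 2.** Let Assumptions 1–2 hold, with $C_1=\dots=C_M$ and $\mathcal N=\mathcal V^M$, where $\mathcal V$ has nonempty interior. For every orthonormal basis $\mathcal H$ and every $\delta>0$, there is an additive observer such that

$$|h^{\sf T}e(t)|\le(1+\delta)\Omega_t$$

for all $h\in\mathcal H$, all $t$ and all executions.

*Proof.* See Appendix B.

**Theorem 3.** Let Assumptions 1–2 hold, with arbitrary $C_j$, and let $\mathcal W$ have nonempty interior. An additive observer with bounded error exists if and only if some observer has bounded error and

$$b<\frac M{1+\rho(A)}. \tag{8}$$

If (8) fails, every additive observer has $\alpha=\infty$.

*Proof.* See Appendix B.

**Remark 2.** The observers in these two proofs encode information in the references. They establish sharpness and are not intended for implementation. Observer (7) and Algorithm 1 below use ordinary predictions as references.

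## 5 Limits of Local Detection

### 5.1 Tests on one sensor

A *monitored observer* runs an additive observer together with one test per sensor. Each test depends only on the innovation record of its sensor. From the first alarm on, the architecture may use any estimator. It is *fault-free* if, in every execution, only attacked sensors are flagged at the first alarm. This allows, for instance, the gains and thresholds of all sensors to be recomputed after a detection.

**Corollary 1.** Theorem 1 holds for every fault-free monitored observer.

*Proof.* See Appendix A.

### 5.2 Comparisons of consecutive sensors

For $1\le\ell<M$, call an observer *$\ell$-local* if it has the form (4), except that each summand may depend on the innovation records of $\ell+1$ consecutive sensors. The pairwise test of [1] thresholds $\|y_{i|j-1}-y_{i|j}\|$. With a common reference, weighting each sensor according to its two adjacent tests gives a 2-local observer.

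**Theorem 4.** Consider an $\ell$-local observer under Assumptions 1–2.

i) If $\mathcal W$ has nonempty interior and $\alpha<\infty$, then
$$\frac bM<\frac1{1+\rho(A)}+9\sqrt{\frac\ell M}.$$

ii) For the vehicle (1)–(2) with $b=L$, we have $\alpha\ge\epsilon T(2^\tau-1)^2$ for every integer $\tau\ge1$ such that $2^{\tau+1}(\tau+1)(\ell+1)\le L+1$. For fixed $\ell$ and large $L$, this is of order $\epsilon TL^2/\log^2L$.

*Proof.* See Appendix C.

**Remark 3.** The complete detector of [1] also counts suspects across the platoon and shares alarms between the observers of different vehicles. Our lower bounds do not cover those features.

## 6 Application to Vehicle Platooning

Consider (1)–(2) with $b\le L\le2b$, and drop the vehicle index. Then $\Gamma\ge1/3$, so $\kappa:=1/(4\Gamma)$ lies in $(0,1)$. Let $y^s_j$ and $y^v_j$ be the two components of $y_{i|j}$. In the following additive observer, $w$ estimates $Tv$ from the position corrections.

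> **Algorithm 1 (Saturated vehicle observer).**
>
> **Initialization.** Set $\hat s=\hat v=w=0$, $R=R_v=q$ and $G=(T+\kappa)q$.
>
> **For $t\ge1$,** with a superscript $+$ marking the value at time $t$:
>
> *Prediction bounds:*
> $$P=(1+\kappa)R+G+\epsilon,\qquad P_v=R_v+\epsilon.$$
>
> *Position update:*
> $$c=U_{P,\bar\mu}\big((y^s_j(t)-\hat s-w)_j\big),\qquad \hat s^+=\hat s+w+c,\qquad w^+=w+\kappa c.$$
>
> *Velocity update:*
> $$\hat v^+=\hat v+U_{P_v,\bar\mu}\big((y^v_j(t)-\hat v)_j\big).$$
>
> *Error bounds:*
> $$R^+=\gamma P+(1-\gamma)\bar\mu,\qquad R_v^+=\gamma P_v+(1-\gamma)\bar\mu,$$
> $$G^+=(1-\kappa)G+\kappa^2R+(T+\kappa)\epsilon.$$

**Theorem 5.** Consider an interior vehicle with $1\le b\le L\le2b$, and any $T,\epsilon>0$ and $q,\mu\ge0$. Put

$$J=(b+1)\mu+\epsilon\Gamma+\epsilon T\Gamma^2,\qquad \Gamma=\frac b{2L+1-2b}.$$

Every additive observer for (1)–(2), and every fault-free monitored observer, has $\alpha\ge J/3$. Algorithm 1 has

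$$\alpha\le3(L+1)\mu+5\epsilon\Gamma+8\epsilon T\Gamma^2\le8J.$$

*Proof.* See Appendix D.

**Remark 4.** For $b=L$, the best additive error has order $L(\mu+\epsilon)+\epsilon TL^2$. For the sampling periods allowed in [1], this is of order $L(\mu+\epsilon)$, which improves the sensor-noise term of [1, Theorem 2] by a factor of order $L$. If $\mu=0$, Proposition 1 shows that the right-hand side of (6) is the exact optimum.

**Remark 5.** The coordinatewise median of (2) has error at most $\sqrt2\,\bar\mu$, and Appendix D shows that every observer has $\alpha\ge(b+1)\mu$. Fix $T,\epsilon,\mu>0$ and let $b$ grow, with $b\le L\le2b$. Then additive observers are optimal in order exactly when $L-b$ is at least of order $\sqrt b$.

## 7 Conclusion and Future Work

For additive observers, a sensor attack costs at least as much as a geometric delay of mean $b/(M-2b)$, and for identical noisy sensors it costs no more. This gives the threshold (8) and the optimal error order for the platoon.

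Two questions remain open. The first is the exact error for heterogeneous sensors. The second is the corresponding limit when each summand may read any small set of sensors, consecutive or not.

## Appendix

### A Proofs of Theorem 1 and Corollary 1

We use only the following property of the attack model.

**(L)** The empty attack set is admissible. There is also a list of $M'$ admissible attack sets such that every sensor belongs to exactly $b'$ of them, where $1\le b'<M'/2$.

We prove the bounds with $\gamma=b'/(M'-b')$. Under Assumption 2, the $M$ cyclic intervals of length $b$ give (L) with $M'=M$ and $b'=b$.

**Step 1: a ladder of executions.** Fix $K\ge1$. Take disjoint index sets $\mathcal I_0,\dots,\mathcal I_K$, called levels, with

$$|\mathcal I_k|=M'(b')^k(M'-b')^{K-1-k}\quad(k<K),\qquad |\mathcal I_K|=(b')^K.$$

At each level $k<K$, assign each entry of the list to equally many indices. At level $K$, assign the empty set to every index.

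For $k<K$, sensor $j$ is attacked at exactly $(b')^{k+1}(M'-b')^{K-1-k}$ indices of level $k$. It is attack-free at the same number of indices of level $k+1$. Fix a bijection $\pi_j$ from the former indices to the latter, for each $k$.

Give each index $E$ a trajectory $x^E$ and an admissible noise sequence $n^E$. Define the executions from level $K$ downward. In execution $E$, an attacked sensor $j$ reports

$$y_j^E(s)=r_j^E(s)+\eta_j^{\pi_j(E)}(s).$$

This is well defined by induction on $s$, since the reference depends only on earlier measurements. Sensor $j$ therefore replays, in $E$, the entire innovation record that it has as an attack-free sensor in $\pi_j(E)$. We call this family of executions a *ladder*.

**Step 2: cancellation.** Substitute (4) into the alternating sum below. Each attacked term cancels its attack-free partner at the next level. Every attack-free term at levels $1,\dots,K$ is a partner exactly once. Hence

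$$\sum_{k=0}^K(-1)^k\sum_{E\in\mathcal I_k}\hat x^E(t)=\sum_{E\in\mathcal I_0}\ \sum_{j\text{ attack-free in }E}\Psi_{j,t}\big(\eta_j^E(0),\dots,\eta_j^E(t)\big). \tag{A.1}$$

**Step 3: causality.** Consider two ladders with the same attack sets and bijections. Suppose that

$$Cx^E(s)+n^E(s)\text{ is the same in both, for all }k,\ E\in\mathcal I_k\text{ and }s\le t-k. \tag{A.2}$$

We claim that the attack-free innovations at level $k$ agree through time $t-k$.

Use downward induction on $k$. At level $k$, the attacked innovations agree through time $t-k-1$, either by the induction hypothesis or because $k=K$. Now induct on $s\le t-k$. If all measurements before $s$ agree, then the references at $s$ agree. By (A.2), so do the attack-free measurements and innovations at $s$. If $s\le t-k-1$, the attacked measurements at $s$ agree as well. This proves the claim.

Taking $k=0$, we see that (A.1) has the same value in both ladders.

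**Step 4: part i).** Let $\xi_k$ attain $\omega_t(k)$. For $\sigma=\pm1$, build a ladder in which every index of level $k$ has trajectory $\sigma(-1)^k\xi_k$. Let its noise be $-\sigma(-1)^kC\xi_k(s)$ for $s\le t-k$, and zero afterwards. These choices are admissible by symmetry, and they satisfy (A.2). Subtracting the two identities (A.1) gives

$$\sum_{k=0}^K(-1)^k\sum_{E\in\mathcal I_k}h^{\sf T}\big(e^{E,+}(t)-e^{E,-}(t)\big)=2\sum_{k=0}^K|\mathcal I_k|\,\omega_t(k).$$

So some index $E$ and sign $\sigma$ satisfy

$$|h^{\sf T}e^{E,\sigma}(t)|\ge\frac{\sum_k|\mathcal I_k|\,\omega_t(k)}{\sum_k|\mathcal I_k|}. \tag{A.3}$$

We have $|\mathcal I_k|=\gamma^k|\mathcal I_0|$ for $k<K$, and $|\mathcal I_K|\le\gamma^K|\mathcal I_0|$. Since $\omega_t$ is bounded, the right-hand side tends to $\Omega_t$ as $K\to\infty$.

**Step 5: part ii).** Fix $K$ and a horizon $H\ge1$. Let $\xi_k$ attain $\omega^0_H(k)$, so that $\xi_k(0)=0$. Suppose that a ladder has been defined through time $t_0$. Extend it in two ways, for $\sigma=\pm1$, by

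$$x^E(t_0+s)=A^sx^E(t_0)+\sigma(-1)^k\xi_k(s),\qquad E\in\mathcal I_k,\quad 1\le s\le H.$$

Let the noise at time $t_0+s$ be $-\sigma(-1)^kC\xi_k(s)$ if $s\le H-k$, and zero otherwise. The two extensions satisfy (A.2) with $t=t_0+H$. As in Step 4, some index and sign satisfy (A.3) at that time, with $\omega_H^0$ in place of $\omega_t$.

Keep this sign for the whole ladder and repeat. There are finitely many indices, so one execution satisfies the inequality infinitely often. Its attack set never changes. Letting $K\to\infty$ and taking the supremum over $H$ proves ii). ∎

**Proof of Corollary 1.** Build the ladders for the underlying additive observer. We show, from level $K$ downward, that no test ever fires. Suppose that the first alarm in execution $E$ flags sensor $j$. Up to that time the monitored observer has the same innovations as the additive one, so $j$ is attacked. But then $j$ has the same record in $\pi_j(E)$, where no test fires. This is a contradiction. The two observers therefore coincide on every ladder. ∎

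### B Proofs of Theorems 2 and 3

**A common construction.** Fix an orthonormal basis $\mathcal H$. Suppose that for each $h\in\mathcal H$ and $0\le s\le t$ we have estimates $z_j(t|s)$ and known bounds $\nu_t$ such that

$$|z_j(t|s)-h^{\sf T}x(t)|\le\nu_t(t-s)\quad\text{for every attack-free }j.$$

Suppose that $z_j(t|s)$ is computed from two inputs, each with countably many possible values. One is a rounding of $y_j(0),\dots,y_j(s)$. The other is a common message determined by the measurements before time $s$. We construct an additive observer with

$$|h^{\sf T}e(t)|\le\gamma^{t+1}\omega_t(t+1)+(1-\gamma)\sum_{k=0}^t\gamma^k\nu_t(k). \tag{B.1}$$

For each $h$ and $t$, start from $\hat z(t|-1)=0$ and $P(t|-1)=\omega_t(t+1)$. For $s=0,\dots,t$, put

$$\begin{aligned}
\hat z(t|s)&=\hat z(t|s-1)+\frac1{M-b}\sum_jc_j(t|s),\\
P(t|s)&=\gamma P(t|s-1)+(1-\gamma)\nu_t(t-s).
\end{aligned}$$

Let $\beta=(P(t|s-1)-\nu_t(t-s))_+$. We will arrange that $|c_j(t|s)|\le\beta$ for every $j$, and that

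$$c_j(t|s)=\operatorname{sat}_\beta\big(z_j(t|s)-\hat z(t|s-1)\big)\quad\text{for attack-free }j. \tag{B.2}$$

Lemma 1 then gives $|h^{\sf T}x(t)-\hat z(t|s)|\le P(t|s)$ by induction on $s$. Defining $h^{\sf T}\hat x(t)=\hat z(t|t)$ for $h\in\mathcal H$ yields (B.1).

It remains to make $c_j(t|s)$ a function of $\eta_j(0),\dots,\eta_j(s)$. Assume inductively that the array $(\hat z(t|s-1))_{t\ge s,\,h\in\mathcal H}$ has countably many possible values. This holds at $s=0$. Encode the array and the message injectively by an integer $m(s)$, which depends only on earlier measurements. Choose $\Lambda_s>0$ bounding the norm of every possible attack-free measurement at time $s$, and set

$$r_j(s)=3\Lambda_s\,m(s)\,\mathbf e_1.$$

A vector has at most one representation $y-3\Lambda_sm\mathbf e_1$ with $\|y\|\le\Lambda_s$ and $m$ a valid code. The rule for sensor $j$ decodes its innovations in this way, using fixed default values when no representation exists. It then evaluates (B.2) on the decoded data.

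The result always has modulus at most $\beta$, and the decoding is correct for an attack-free sensor. The result depends only on integers and rounded measurements, so the next array again has countably many possible values. Finally, $\hat z(t|t)=\sum_j\sum_{s\le t}c_j(t|s)/(M-b)$ has the form (4).

**Proof of Theorem 2.** Let $Q$ round to a lattice fine enough that $Q(y)-y\in\delta\mathcal V$. Consider the trajectories $\xi$ satisfying

$$Q(y_j(s'))-C_j\xi(s')\in(1+\delta)\mathcal V,\qquad 0\le s'\le s.$$

Let $z_j(t|s)$ be the midpoint of the range of $h^{\sf T}\xi(t)$ over them, or zero if there are none. For an attack-free $j$, the true trajectory is among them. If $\xi$ and $\xi'$ both qualify, then $(\xi-\xi')/(2+2\delta)$ is feasible in the definition of $\omega_t(t-s)$. We may therefore take $\nu_t(k)=(1+\delta)\omega_t(k)$, and (B.1) is at most $(1+\delta)\Omega_t$. ∎

**Proof of Theorem 3.** Condition (8) is equivalent to $\gamma\rho(A)<1$. Necessity and the last assertion follow from (6).

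Conversely, let $\tilde x$ be an observer with bounded error. Rounding it to the integer lattice preserves this property. For $s\ge1$, use $\tilde x(s-1)$ as the message and put $z_j(t|s)=h^{\sf T}A^{t-s+1}\tilde x(s-1)$. Put $z_j(t|0)=0$. For a constant $B$ independent of $t$ and $k$, we may take

$$\nu_t(k)=B\sum_{s=0}^{k+1}\|A^s\|,\qquad\text{and also}\qquad \omega_t(t+1)\le B\sum_{s=0}^t\|A^s\|.$$

Since $\gamma<1$ and $\gamma\rho(A)<1$, the bound (B.1) is bounded in $t$. ∎

### C Proof of Theorem 4

Choose disjoint intervals of sensors, called *blocks*, with at least $\ell$ other sensors between any two. Attack every sensor outside the blocks, and let it report $y_j=r_j$. Its innovation is then zero, and its measurements are determined by earlier block measurements.

Each window of $\ell+1$ consecutive sensors meets at most one block. The observer is thus additive when each block is regarded as one sensor. A set of blocks may be attacked in addition, provided that the other blocks contain at least $M-b$ sensors. If such sets satisfy (L), Appendix A gives (6) with $\gamma=b'/(M'-b')$.

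**Part i).** Put $\theta=\sqrt{\ell/M}$, and suppose that $b/M\ge1/(1+\rho(A))+9\theta$. Then $\theta<1/18$. Take $p=\lceil1/\theta\rceil\le2/\theta$ blocks of size $u=\lfloor M/p\rfloor-\ell$. They fit with the required gaps, and

$$pu\ge M-2p\ell\ge M(1-4\theta)>0.$$

Any $b'=p-\lceil(M-b)/u\rceil$ blocks may be attacked. Moreover,

$$\frac12>\frac bM\ge\frac{b'}p\ge1-\Big(1-\frac bM\Big)(1+8\theta)-\theta\ge\frac bM-9\theta\ge\frac1{1+\rho(A)}.$$

The cyclic intervals of $b'$ blocks give (L) with $M'=p$ and $\gamma\rho(A)\ge1$. Hence $\alpha=\infty$.

**Part ii).** For $m=2^\tau$, we construct $2\tau+1$ weighted blocks of total weight $2m-1$, and a list of $2m-1$ sets of blocks. Each set will have weight $m-1$, and each block will belong to exactly $m-1$ sets.

For $m=1$, take one block of weight 1 and the list consisting of the empty set. To pass from $m$ to $2m$, add two blocks of weight $m$. The new list consists of every old set joined with the first new block, every old set joined with the second, and the set of all old blocks. It has $4m-1$ sets, each of weight $2m-1$, and each block belongs to $2m-1$ of them.

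Give a block of weight $z$ exactly $\lceil z(L+1)/m\rceil$ sensors. The blocks and their gaps occupy at most

$$2L+2-\frac{L+1}m+(2\tau+1)+2\tau\ell\le2L+1$$

sensors, by the assumption on $\tau$. The complement of a listed set has weight $m$, so it contains at least $L+1=M-b$ sensors.

Thus (L) holds with $\gamma=(m-1)/m$. Since $\|\mathbf e_1^{\sf T}A^k\|\ge kT$, inequality (6) gives

$$\alpha\ge\epsilon T\sum_{k\ge0}k\gamma^{k+1}=\epsilon T(m-1)^2.\qquad∎$$

### D Proof of Theorem 5

**Lower bound.** We have $\|\mathbf e_1^{\sf T}A^k\|\ge\max\{1,kT\}$. So (6) and Corollary 1 give $\alpha\ge\epsilon\Gamma$ and $\alpha\ge\epsilon T\Gamma^2$.

Next, let $\lambda(t)=\min\{\mu,\epsilon t/(b+1)\}$. For $\sigma=\pm1$, take

$$x_i(t)=\sigma(b+1)\lambda(t)\mathbf e_1,\qquad n_{i|j}(t)=-\sigma\big(1+\min\{|j-i|,b\}\big)\lambda(t)\mathbf e_1.$$

The trajectory is admissible because $A\mathbf e_1=\mathbf e_1$. The noise is obtained by letting every absolute sensor, and each of the $b$ nearest relative sensors on either side, contribute $-\sigma\lambda(t)\mathbf e_1$.

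Without attack, $y_{i|j}(t)=\sigma(b-|j-i|)_+\lambda(t)\mathbf e_1$. This depends on $\sigma$ for at most $2b-1$ sensors. Split them into two groups of size at most $b$. For $\sigma=1$, attack the first group so that it reports its values for $\sigma=-1$. For $\sigma=-1$, attack the second group so that it reports its values for $\sigma=1$.

The two executions have identical measurements, so every observer has $\alpha\ge(b+1)\mu$. The largest of the three lower bounds is at least $J/3$.

**Upper bound.** Put $e_s=s-\hat s$ and $g=Tv-w-\kappa e_s$, and write $d=(d^s,d^v)^{\sf T}$. Direct substitution gives

$$\begin{aligned}
s^+-\hat s-w&=(1+\kappa)e_s+g+d^s,\\
g^+&=(1-\kappa)g-\kappa^2e_s+Td^v-\kappa d^s.
\end{aligned}$$

The correction $c$ cancels in the second identity. By Lemma 1 and induction,

$$|e_s|\le R,\qquad |g|\le G,\qquad |v-\hat v|\le R_v$$

at all times.

The pair $(R,G)$ obeys an affine recursion with a nonnegative matrix $F$ and a strictly positive constant term. It has the positive fixed point

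$$R_*=2\bar\mu+4\epsilon\Gamma+8\epsilon T\Gamma^2,\qquad G_*=\kappa R_*+(1+T/\kappa)\epsilon.$$

Thus $F(R_*,G_*)^{\sf T}<(R_*,G_*)^{\sf T}$ entrywise. So $F$ is a contraction in a weighted maximum norm, and $R\to R_*$. Also $R_v\to\bar\mu+\epsilon\Gamma$. Adding the two limits gives

$$\alpha\le3\bar\mu+5\epsilon\Gamma+8\epsilon T\Gamma^2.$$

This is at most $8J$, because $\bar\mu\le2(b+1)\mu$. ∎
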